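# Optimal Bayesian Optimisation Without Knowing the Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoding a known symmetry group in the kernel reduces the number of samples that Bayesian optimisation (BO) needs. We show that the same reduction is available to a learner that is not told the group. For every Hölder-continuous kernel on a compact subset of $\mathbb R^n$, one algorithm attains the known-group minimax simple regret up to a factor $O(n\log T)$, simultaneously for all compact groups of orthogonal symmetries, provided that the optimum avoids a set of small measure. A lower bound shows that this proviso cannot be dropped, and determines the minimax regret under unknown invariance up to the same factor. For Matérn kernels we give a second algorithm, which performs no group operations. Its sample complexity depends only on the set of optima, and is within a group-independent constant of what a learner that knows the group can achieve at most locations. Finally, if the budget is fixed instead of the accuracy, we show that not knowing the order of a rotation group costs exactly a logarithmic factor in samples.

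## 1 Introduction

BO is used to maximise functions that are expensive to evaluate, such as the output of a physical simulator. Many of these functions are invariant under a group $G$ of transformations. Brown, Cioba and Bogunovic [1] showed that a Gaussian process (GP) with a $G$-invariant kernel can exploit this. For a finite group and a Matérn-$\nu$ kernel on the $d$-dimensional sphere, their sample complexity bound improves on the standard one by the factor $|G|^{1+d/(2\nu)}$.

Their method needs the group to be known, small enough to sum over, and an exact symmetry. In their fusion application, for instance, a group of order $12!$ had to be replaced by a subgroup of order $24$. We ask how much of the gain comes from *knowing* the invariance, and how much from the objective merely *having* it. For simple regret and a typically located optimum, nearly all of it comes from the latter.

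For Matérn kernels the reason is as follows. If the optimum has $|G|$ distinct images, a random $1/|G|$ fraction of the domain is likely to contain one of them. The squared norm of the objective is also shared between the $|G|$ copies, so the objective is smoother near each of them and a coarser search suffices. The first effect saves a factor $|G|$ and the second a factor $|G|^{d/(2\nu)}$. Neither requires the group.

General kernels have no such local structure, so we compare distributions instead of points. The average of an invariant function over the optimal orbit equals its maximum. We show that an ordinary GP estimates this average as accurately as the invariant GP estimates a single value. Confidence bounds on averages remain valid for wrong guesses of the group, so the learner never has to identify it.

### 1.1 Related work

**Known invariances.** Invariant kernels go back to [2], and their benefit in regression is quantified in [3, 4]. The closest work to ours is [1], whose setting we adopt. Dorn, Chen and Xie [5] study quotients by free actions of finite groups. They bound the cumulative-regret penalty of GP-UCB with a non-invariant kernel by $|G|^{1/2}$, and conjecture a related lower bound.

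**Unknown invariances.** In regression, invariances can be learnt from data [6, 7, 8]. In particular, [8] recovers an unknown subgroup of a known finite group under a detectability assumption. For linear bandits, Tran et al. [9] show that a hidden permutation symmetry gives no worst-case improvement, and obtain positive results for restricted families of groups. We allow arbitrary closed subgroups and assume nothing about detectability. To our knowledge, no earlier result attains known-group rates in BO without the group.

**Regret bounds for Bayesian optimisation.** Upper bounds are usually stated through the maximum information gain $\gamma_T$ [10]. Maximum variance reduction (MVR) has simple regret $\tilde O(\sqrt{\gamma_T/T})$ [11], and random designs are analysed in [12]. Lower bounds for Matérn kernels appear in [13, 14]. Ma and Scarlett [15] recently proved that $\sqrt{T\gamma_T}$ is the minimax cumulative regret for general kernels, up to logarithms. Applied to an invariant kernel, these results describe a learner that knows the group.

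**Techniques.** Our first algorithm combines the fixed-design confidence bounds of [11], kernel quadrature with random nodes [16], and the random subproducts of Erdős and Rényi [17]. Approximate symmetrisation with few group elements is also studied in [18]. Our second algorithm combines partitions and local polynomials [19, 20] with median elimination [21] and with the subsampling used for bandits with many good arms [22, 23]. A logarithmic price for a fixed budget is known in best-arm identification [24].

### 1.2 Contributions

- For general kernels, we give one algorithm whose regret is governed by the invariant GP's variance at the optimum, for all groups at once (Theorem 1). Outside a small set of locations, it nearly matches the best learner that knows the group (Corollary 1).
- We determine the minimax simple regret for every conjugation-closed family of candidate groups, up to a factor $O(n\log T)$ and an additive $O(T^{-1/2})$ (Theorem 2).
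- For Matérn kernels, we give a group-free algorithm (Theorem 3) and matching lower bounds (Theorem 4). They have no logarithmic factors in the accuracy, and their constants do not depend on the group.
- With a fixed budget, we show that adapting to all rotation groups of order at most $\bar p$ costs a factor $\Theta(\log\bar p)$ in samples (Theorem 5).

## 2 Problem statement

Let $\mathcal X$ be a compact subset of the unit ball of $\mathbb R^n$. Let $k$ be a positive definite kernel on $\mathcal X$ with $k(x,x)\le1$, reproducing kernel Hilbert space (RKHS) $\mathcal H$, norm $\|\cdot\|$ and feature map $\phi(x)=k(x,\cdot)$. We assume that $\|\phi(x)-\phi(y)\|\le L_k|x-y|^\alpha$ for some fixed $L_k\ge1$ and $\alpha\in(0,1]$.

Let $\Gamma\le O(n)$ be a closed group that preserves $\mathcal X$ and satisfies $k(gx,gy)=k(x,y)$ for all $g\in\Gamma$. For an isotropic kernel we may take all orthogonal maps that preserve $\mathcal X$, so $\Gamma$ reveals nothing about the objective. For a closed subgroup $G\le\Gamma$, averaging over the Haar measure,
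$$S_Gf(x)=\int_G f(gx)\,dg,$$
is the orthogonal projection onto the subspace $\mathcal H_G$ of $G$-invariant functions. This subspace is the RKHS of the invariant kernel $k_G(x,y)=\int_Gk(gx,y)\,dg$, as in [1, Proposition 1].

The objective is a function $f\in\mathcal H_G$ with $\|f\|\le B$. In round $t$ the learner chooses $x_t$ and observes $y_t=f(x_t)+\eta_t$. The noise variables are independent and $\sigma$-sub-Gaussian, and in lower bounds they are $\mathcal N(0,\sigma^2)$. After $T$ rounds the learner reports $\hat x_T$ and incurs the simple regret
$$r_T=\max f-f(\hat x_T).$$
The learner may randomise. It knows $k,\Gamma,B$ and $\sigma$, but **not** $G$.

Fix a $\Gamma$-invariant probability measure $\mu$ on $\mathcal X$. Our main quantity is
$$v_T(G,x)=\sup\big\{u(x)^2:\ u\in\mathcal H_G,\ \|u\|^2+T\|u\|_{L^2(\mu)}^2\le1\big\}.$$
This is the posterior variance of the invariant GP at $x$ when $T$ observations are spread according to $\mu$. We write $v_T^\mu$ when the measure varies. The maximum information gain of $k_G$ is $\gamma_T^G=\max_{x_1,\dots,x_T}\frac12\log\det(I+[k_G(x_i,x_j)]_{i,j})$.

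**Proposition 1 (Average variance).** *For every closed $G\le\Gamma$ and every $G$-invariant probability measure $\mu'$,*
$$\int v_T^\mu(G,x)\,d\mu(x)\ \le\ \min\Big\{\frac{3\gamma_T^G}{T},\ \ 4\sup_xv_T^{\mu'}(G,x)\Big\}.$$

*Proof.* See Appendix A.1.

**The Matérn setting.** In Theorems 3–5, $\mathcal X$ is a $d$-dimensional cube with $n=d$, or a smooth compact $d$-dimensional submanifold without boundary. The measure $\mu$ is normalised volume and $k$ is the Matérn-$\nu$ kernel restricted to $\mathcal X$. Then $\mathcal H$ is the Sobolev space of order $s=\nu+d/2$, with an equivalent norm [25, 26]. In this setting $c$ and $C$ denote positive constants that depend only on $\mathcal X$ and $k$. We take $0<\epsilon\le\min(B,\sigma)$ and $0<\delta\le1/8$.

## 3 Sample complexity bounds for Bayesian optimisation with unknown invariances

### 3.1 Optimising without the group

**General kernels.** For a probability measure $q$ on $\mathcal X$, write $f(q)=\int f\,dq$ and $\phi(q)=\int\phi\,dq$. Under the ordinary GP with kernel $k$ and unit regularisation, the posterior mean and variance of $f(q)$ are
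$$\hat f(q)=\mathbf k_q^\top(\mathbf K+I)^{-1}\mathbf y,\qquad \hat\sigma(q)^2=\|\phi(q)\|^2-\mathbf k_q^\top(\mathbf K+I)^{-1}\mathbf k_q .$$
Here $\mathbf K=[k(x_i,x_j)]_{i,j\le T}$ and $\mathbf k_q=[\int k(x,x_t)\,dq(x)]_{t\le T}$.

Let $T\ge2$, $m=\lceil2\log_2T\rceil$ and $r=(L_kT)^{-1/\alpha}/(m+1)$. Choose smallest $r$-nets $\mathcal X_r\subseteq\mathcal X$ and $\Gamma_r\subseteq\Gamma$, the second in operator norm. Let $\mathcal Q$ be the set of laws of
$$g_m^{e_m}\cdots g_1^{e_1}x,\qquad x\in\mathcal X_r,\quad g_1,\dots,g_m\in\Gamma_r,$$
where $e_1,\dots,e_m$ are independent and uniform on $\{0,1\}$. Put $\beta=B+\sigma\sqrt{2\log(2T|\mathcal Q|)}$.

> **Algorithm 1 (Lower confidence bounds on averages).**
> 1. Query $T$ independent points drawn from $\mu$.
> 2. Choose $\hat q\in\arg\max_{q\in\mathcal Q}\{\hat f(q)-\beta\hat\sigma(q)\}$.
> 3. Report a point $\hat x_T$ drawn from $\hat q$.

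The volumetric bound gives $|\mathcal X_r|\le(3/r)^n$ and $|\Gamma_r|\le(3/r)^{n^2}$, so $\beta=B+O(\sigma n\log T)$. If $\Gamma$ consists of coordinate permutations, then $|\Gamma_r|\le n!$ and $\beta=B+O(\sigma\sqrt{n\log(2n)\log T})$. For comparison, the bound for MVR with a known group contains the factor $\sqrt{n\log T}$ [11].

**Matérn kernels.** Fix finitely many smooth charts $\psi_i:[0,1]^d\to\mathcal X$ that cover $\mathcal X$ and satisfy $\|f\|^2\asymp\sum_i\|f\circ\psi_i\|_{H^s}^2$. For $N\ge1$ put
$$h_N=\Big(\frac{\epsilon^2}{B^2N}\Big)^{1/(2s)}\le1 .$$
Split the domain of each chart into $\lceil1/h_N\rceil^d$ equal subcubes, called *cells of level $N$*. We identify a cell with its image in $\mathcal X$. Fix interpolation nodes in $[0,1]^d$ for the polynomials of degree less than $s$, and transport them affinely to each cell. The constant $C_0$ below is chosen in Appendix A.4.

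> **Algorithm 2 (Random cells).** Let $R=\lceil\log_2(2/\delta)\rceil$. For each power of two $N\ge R$, in increasing order, run $R$ independent trials of the following steps.
> 1. Draw $N$ cells of level $N$, independently and uniformly.
> 2. In each drawn cell, average $\lceil C_0\sigma^2/\epsilon^2\rceil$ observations at every node and interpolate. Propose a point that maximises the interpolant over the cell to within $\epsilon/4$.
> 3. Run median elimination on the $N$ proposals, with accuracy $\epsilon/4$ and failure probability $1/4$. Call its output a *finalist*.
> 4. Score the finalist by the mean of $\lceil128\sigma^2\epsilon^{-2}\log(8RN/\delta)\rceil$ fresh observations.
>
> At any time, report the finalist with the highest score so far.

The algorithm maximises one polynomial of fixed degree for each drawn cell. Its remaining work is linear in the number of queries.

### 3.2 Bounds for general kernels

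**Theorem 1 (Upper bound for all groups at once).** *Let $f\in\mathcal H$ with $\|f\|\le B$. For every closed $G\le\Gamma$ and every $x\in\mathcal X$, Algorithm 1 satisfies*
$$\mathbb E f(\hat x_T)\ \ge\ S_Gf(x)-3\beta\sqrt{v_T(G,x)}-\frac{8\beta}T .$$
*In particular, if $f$ is $G$-invariant and is maximised at $x^*$, then*
$$\mathbb E\,r_T\le3\beta\sqrt{v_T(G,x^*)}+\frac{8\beta}T .$$

*Proof.* See Appendix A.2.

By Proposition 1 and Markov's inequality, $v_T(G,x)\le3\gamma_T^G/(\theta T)$ outside a set of measure at most $\theta$. At those locations we recover the rate $\tilde O(\sqrt{\gamma_T^G/T})$ that [1] obtain from the invariant kernel.

The next theorem shows that $v_T$ also governs lower bounds. For a family $\mathcal G$ of closed subgroups of $\Gamma$, define
$$\mathcal R_T(\mathcal G)=\inf_{\text{learners}}\ \sup_{G\in\mathcal G}\ \sup_{f\in\mathcal H_G,\ \|f\|\le B}\mathbb E\,r_T,\qquad V_T(\mathcal G)=\inf_\mu\ \sup_{G\in\mathcal G}\ \sup_{x}v_T^\mu(G,x).$$
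Here the noise is Gaussian and $\mu$ ranges over $\Gamma$-invariant probability measures. Thus $\mathcal R_T(\{G\})$ is the minimax regret when $G$ is known. Put $B_0=\min(B,\sigma/2)$.

**Theorem 2 (Minimax regret under unknown invariance).** *If $\mathcal G$ is nonempty and closed under conjugation by $\Gamma$, then*
$$\frac{B_0}2\Big(\sqrt{V_T(\mathcal G)}-\frac4{\sqrt T}\Big)\ \le\ \mathcal R_T(\mathcal G)\ \le\ 3\beta\sqrt{V_T(\mathcal G)}+\frac{8\beta}T .$$

**Corollary 1 (Comparison with a learner that knows the group).** *For every closed $G\le\Gamma$ and $\theta\in(0,1]$, there is a set $E$ with $\mu(E)\le\theta$ such that Algorithm 1 satisfies*
$$\mathbb E\,r_T\le\frac{32\beta}{\sqrt\theta}\Big(\frac{\mathcal R_T(\{G\})}{B_0}+\frac1{\sqrt T}\Big)$$
*for every $f\in\mathcal H_G$ with $\|f\|\le B$ that has a maximiser outside $E$. If the normaliser of $G$ in $\Gamma$ acts transitively on $\mathcal X$, this holds with $\theta=1$ and $E=\emptyset$.*

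*Proof.* See Appendix A.3 for both statements.

When $B\asymp\sigma$, the factor $\beta/B_0$ is $O(n\log T)$, however large the group is. Section 4.1 shows that an exceptional set is needed in general.

### 3.3 Bounds for Matérn kernels

For a nonempty compact set $A\subseteq\mathcal X$, let $A^h$ be the set of points of $\mathcal X$ within distance $h$ of $A$. Define the *search size*
$$N_\epsilon(A)=\min\big\{N\in\{1,2,4,\dots\}:\ N\,\mu(A^{h_N})\ge1\big\}.$$
Roughly, it is the first level at which $N$ random cells are likely to meet $A$. It is finite because $Nh_N^d\to\infty$.

**Theorem 3 (Upper bound without group operations).** *Let $\|f\|\le B$ and let $A\subseteq\mathcal X$ be nonempty and compact. With probability at least $1-\delta$, Algorithm 2 satisfies $f(\hat x_T)\ge\min_Af-\epsilon$ for all*
$$T\ \ge\ C\,\frac{\sigma^2}{\epsilon^2}\Big(N_\epsilon(A)+\log\frac1\delta\Big)\log\frac1\delta .$$
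*In particular, if $f$ is $G$-invariant and is maximised at $x^*$, the choice $A=Gx^*$ gives $r_T\le\epsilon$.*

*Proof.* See Appendix A.4.

Say that a learner with budget $T$ *solves* $f$ if $r_T\le\epsilon$ with probability at least $1-\delta$.

**Theorem 4 (Matching lower bounds).** *Let $G\le\Gamma$ be closed and let $N\ge C$.*

*(a) For each $z$ with $N_\epsilon(Gz)\ge N$ there is a function $f_z\in\mathcal H_G$, maximised at $z$ and with $\|f_z\|\le B$, such that the following holds. For every learner with budget $T$, even one that knows $G$,*
$$\mu\{z:\ N_\epsilon(Gz)\ge N\text{ and the learner solves }f_z\}\ \le\ \frac CN\Big(1+\frac{T\epsilon^2}{\sigma^2\log(1/\delta)}\Big).$$

*(b) Suppose that $\Gamma$ acts transitively and that $N_\epsilon(Gz)\ge N$. Suppose that, for every $g\in\Gamma$, a learner solves every $gGg^{-1}$-invariant $f$ with $\|f\|\le B$ that is maximised at $gz$. Then $T\ge cN\sigma^2\epsilon^{-2}\log(1/\delta)$.*

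*Proof.* See Appendix A.5.

Consider the locations with search size $N\ge\log(1/\delta)$. By (a), a learner that knows $G$ can improve on the guarantee of Theorem 3 by a factor $\lambda$ only on a set of measure $O(1/\lambda+1/N)$. By (b), a learner on the sphere that knows $G$ up to rotation cannot improve on it by more than a constant for any orbit.

### 3.4 The price of a fixed budget

Algorithm 2 is given the accuracy $\epsilon$, and the time it needs depends on the group. Alternatively, one can fix $T$ and ask for the best accuracy that the group allows. This turns out to have a cost.

Let $\mathcal X=\mathbb S^d$ and $B=\sigma=1$. Let $C_p$ be the group that rotates the first two coordinates by multiples of $2\pi/p$, and let $Z=\{z:z_1^2+z_2^2\ge1/4\}$. Let $\mathcal F_p$ consist of the $C_p$-invariant functions with $\|f\|\le1$ and a maximiser in $Z$. Put
$$\rho(T,p)=p^{-1/2}\,T^{-\nu/(2\nu+d)}.$$

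**Theorem 5 (Exact price of adaptation).** *Let $\bar p\ge C$ and $T\ge\bar p^{\,4s+1}$.*

*(a) For each $p\le\bar p$, some learner has $r_T\le C\rho(T,p)$ with probability at least $3/4$ on every $f\in\mathcal F_p$.*

*(b) A single learner has $r_T\le C\rho(T/\log\bar p,\,p)$ with probability at least $3/4$, for every $p\le\bar p$ and $f\in\mathcal F_p$.*

*(c) Every learner has $r_T\ge c\rho(T/\log\bar p,\,p)$ with probability at least $1/2$, for some $p\le\bar p$ and $f\in\mathcal F_p$.*

*Proof.* See Appendix A.6.

## 4 Examples

### 4.1 Exact invariance

**Finite and continuous groups.** In the Matérn setting, suppose that the optimal orbit has dimension $d_0<d$ and $d_0$-dimensional volume $M$. Then $\mu((Gx^*)^h)\asymp Mh^{d-d_0}$ for small $h$. For fixed $\delta$ and sufficiently small $\epsilon$, Algorithm 2 therefore needs
$$T=O\Big(\frac{\sigma^2}{\epsilon^2}\;M^{-\frac{2\nu+d}{2\nu+d_0}}\Big(\frac B\epsilon\Big)^{\frac{2(d-d_0)}{2\nu+d_0}}\log\frac1\delta\Big)$$
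samples. An unknown continuous symmetry thus improves the exponent of $\epsilon$.

For a finite group acting on the sphere or the cube, almost every orbit has $M=|G|$ points. The bound is then of order $|G|^{-(2\nu+d)/(2\nu)}\epsilon^{-(2\nu+d)/\nu}$. This is the upper bound of [1, Theorem 1], where our $d$ is written $d-1$, now without logarithms and without knowledge of $G$. By Theorem 4(a), knowing $G$ cannot improve it.

**Compact groups as domains.** Let $\mathcal X$ be a compact group of orthogonal matrices, such as a torus or $SO(3)$, rescaled into the unit ball. Let $k$ be bi-invariant and let $\Gamma$ be generated by left and right multiplications. If $G$ acts by left multiplication, then the right multiplications commute with $G$ and act transitively. Corollary 1 therefore holds for every invariant objective. On the torus, this covers unknown periods and unknown irrelevant variables for every Hölder-continuous stationary kernel.

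**Fixed points.** Let $\Gamma$ act transitively and let $G$ fix a point $o$. Then $S_G\phi(o)=\phi(o)$, so $v_T(G,o)$ is the same as for the trivial group, by (1) below. By Theorem 2, an unknown conjugate of $G$ gives no worst-case gain beyond the gap in that theorem. Knowing $G$ helps here because it tells the learner where the fixed point is.

### 4.2 Extension: quasi-invariance

Suppose only that $\|f\|\le B$ and that $|f(gx)-f(x)|\le\xi$ for all $g\in G$ and $x\in\mathcal X$. Then $S_Gf(x^*)$ and $\min_{Gx^*}f$ are both at least $\max f-\xi$. The regret bounds of Theorems 1 and 3 therefore hold with $\xi$ added. Neither algorithm takes $G$ or $\xi$ as input, so each obtains the best such bound over all groups.

## 5 Limitations

The gain depends on the orbit of the optimum. Highly symmetric points may be optimal more often than their measure suggests, and a known group remains valuable in that case.

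Algorithm 1 searches over $\mathcal Q$, whose size bound is quasi-polynomial in $T$ for fixed $n$. Algorithm 2 is cheap to run, but our constants for it can grow exponentially with the dimension. We report no experiments. Those in [1] compare different algorithms from ours and do not conflict with these bounds.

Our results concern simple regret. Algorithm 2 does not certify when its report has become $\epsilon$-optimal, and we make no claim about cumulative regret.

## 6 Conclusion

Invariance makes optimisation easier even when the learner cannot name the group. For general kernels, the known-group rate is attainable at most locations up to a factor $O(n\log T)$. For Matérn kernels, the loss is a constant at fixed accuracy, while at fixed budget a logarithm can be unavoidable. It remains open whether the guarantee of Theorem 1 has a practical implementation for general kernels.

## A Proofs

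Throughout, $\mathbb P_f$ is the law of the interaction when the objective is $f$, and $\mathbb P_0$ corresponds to $f=0$.

### A.1 Proof of Proposition 1: average variance

For $g\in\Gamma$, the map $U_gf=f\circ g^{-1}$ is unitary on $\mathcal H$, and $U_g\phi(x)=\phi(gx)$. We have $S_G=\int_GU_g\,dg$. Write $\phi_G(x)=S_G\phi(x)$, so that $u(x)=\langle u,\phi_G(x)\rangle$ for $u\in\mathcal H_G$.

Let $\Sigma_\mu=\int\phi(x)\otimes\phi(x)\,d\mu(x)$, so that $\langle u,\Sigma_\mu u\rangle=\|u\|^2_{L^2(\mu)}$. If $\mu$ is $G$-invariant, then $\Sigma_\mu$ commutes with $S_G$. Maximising a quadratic form on $\mathcal H_G$ gives
$$v_T^\mu(G,x)=\big\langle\phi_G(x),(I+T\Sigma_\mu)^{-1}\phi_G(x)\big\rangle=\sup_{u\in\mathcal H_G}\big\{2u(x)-\|u\|^2-T\|u\|^2_{L^2(\mu)}\big\}.\tag{1}$$

Draw $x_1,\dots,x_T$ independently from $\mu$. After $t$ points, the posterior variance for the kernel $k_G$ is
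$$\sigma_{G,t}^2(x)=\sup_{u\in\mathcal H_G}\Big\{2u(x)-\|u\|^2-\sum_{i\le t}u(x_i)^2\Big\}.$$
The expectation of a supremum is at least the supremum of the expectations. Hence $\mathbb E\sigma^2_{G,t}(x)\ge v_T^\mu(G,x)$ for $t\le T$. The chain rule for determinants [10] gives $\sum_t\log(1+\sigma_{G,t-1}^2(x_t))\le2\gamma_T^G$. Each variance lies in $[0,1]$, so $\sum_t\sigma_{G,t-1}^2(x_t)\le2\gamma_T^G/\log2\le3\gamma_T^G$. Taking expectations proves the first bound.

For the second, let $F(\Sigma)$ be the trace of $\Sigma(I+T\Sigma)^{-1}$ on $\mathcal H_G$. By (1), $\int v_T^\mu\,d\mu=F(\Sigma_\mu)$. The function $F$ is monotone, and $F(\Sigma/2)\ge F(\Sigma)/2$. With $\mu''=(\mu+\mu')/2$ we have $I+T\Sigma_{\mu'}\preceq2(I+T\Sigma_{\mu''})$. Therefore
$$\sup_xv_T^{\mu'}\ \ge\ \tfrac12\int v_T^{\mu''}d\mu''\ =\ \tfrac12F(\Sigma_{\mu''})\ \ge\ \tfrac12F(\Sigma_\mu/2)\ \ge\ \tfrac14F(\Sigma_\mu).\qquad\blacksquare$$

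### A.2 Proof of Theorem 1: upper bound for general kernels

Fix $G$ and $x$. We first show that $\mathcal Q$ approximates every orbit average.

**Lemma 1.** *Some $q\in\mathcal Q$ satisfies $\|\phi(q)-\phi_G(x)\|\le2/T$.*

*Proof.* Draw $g_1,\dots,g_m$ independently from the Haar measure of $G$, and put $A_i=(I+U_{g_i})/2$. Given these elements, the law $q'$ of $g_m^{e_m}\cdots g_1^{e_1}x$ satisfies $\phi(q')=A_m\cdots A_1\phi(x)$. Each $A_i$ fixes $\phi_G(x)$ and preserves $\mathcal H_G^\perp$. For $u\in\mathcal H_G^\perp$,
$$\mathbb E\|A_iu\|^2=\tfrac12\|u\|^2+\tfrac12\langle u,S_Gu\rangle=\tfrac12\|u\|^2 .$$
Thus $\mathbb E\|\phi(q')-\phi_G(x)\|^2\le2^{-m}\le T^{-2}$, and some choice of the $g_i$ has error at most $1/T$.

Now replace $x$ and each $g_i$ by nearest net points. Every atom of $q'$ moves by at most $(m+1)r$. Hence $\phi(q')$ moves by at most $L_k((m+1)r)^\alpha=1/T$. $\square$

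For $w\in\mathcal H$ define
$$\hat\sigma(w)^2=\min_{a\in\mathbb R^T}\Big\{\Big\|w-\sum_ta_t\phi(x_t)\Big\|^2+|a|^2\Big\}.\tag{2}$$
Then $\hat\sigma$ is a seminorm and $\hat\sigma(w)\le\|w\|$. For $w=\phi(q)$, the minimiser is $a=(\mathbf K+I)^{-1}\mathbf k_q$ and the minimum is $\hat\sigma(q)^2$. The next lemma shows that the ordinary GP estimates the orbit average at the invariant rate.

**Lemma 2.** $\mathbb E\,\hat\sigma(\phi_G(x))^2\le2v_T(G,x)$.

*Proof.* Let $u=(I+T\Sigma_\mu)^{-1}\phi_G(x)$ and use $a_t=u(x_t)$ in (2). The vectors $a_t\phi(x_t)$ are independent. Their sum has mean $T\Sigma_\mu u=\phi_G(x)-u$ and total variance at most $T\|u\|_{L^2(\mu)}^2$. Also, $\mathbb E|a|^2=T\|u\|_{L^2(\mu)}^2$. By (1),
$$\mathbb E\,\hat\sigma(\phi_G(x))^2\le\|u\|^2+2T\|u\|^2_{L^2(\mu)}\le2\langle u,(I+T\Sigma_\mu)u\rangle=2v_T(G,x).\qquad\square$$

Condition on the queries. For $q\in\mathcal Q$ with minimiser $a$ in (2),
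$$\hat f(q)-f(q)=\Big\langle f,\sum_ta_t\phi(x_t)-\phi(q)\Big\rangle+\sum_ta_t\eta_t .$$
The first term is at most $B\hat\sigma(q)$ in absolute value. The second is sub-Gaussian with parameter $\sigma|a|\le\sigma\hat\sigma(q)$. By a union bound, with probability at least $1-1/T$ we have $|\hat f(q)-f(q)|\le\beta\hat\sigma(q)$ for all $q\in\mathcal Q$. On this event, for every $q\in\mathcal Q$,
$$f(\hat q)\ge\hat f(\hat q)-\beta\hat\sigma(\hat q)\ge\hat f(q)-\beta\hat\sigma(q)\ge f(q)-2\beta\hat\sigma(q).$$
Since $|f|\le B$, it follows that $\mathbb Ef(\hat x_T)\ge f(q)-2\beta\,\mathbb E\hat\sigma(q)-2B/T$.

Take $q$ from Lemma 1. Then $f(q)\ge S_Gf(x)-2B/T$, and Lemma 2 gives $\mathbb E\hat\sigma(q)\le\sqrt{2v_T(G,x)}+2/T$. The theorem follows because $B\le\beta$ and $2\sqrt2\le3$. $\blacksquare$

### A.3 Proofs of Theorem 2 and Corollary 1: minimax regret

The upper bound is Theorem 1, optimised over $\mu$.

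For the lower bound, fix a learner. Under $\mathbb P_0$, let $\pi_1$ be the average of the laws of $x_1,\dots,x_T$ and let $\pi_2$ be the law of $\hat x_T$. Put $\pi=(\pi_1+\pi_2)/2$, and let $\mu$ be the average of the translates of $\pi$ over $\Gamma$.

We may assume that $V_T(\mathcal G)>0$. Take $0<V<V_T(\mathcal G)$. Since $\mu$ is $\Gamma$-invariant, there are $G\in\mathcal G$ and $u\in\mathcal H_G$ with
$$\max u\ge\sqrt V,\qquad\|u\|\le1,\qquad\|u\|_{L^2(\mu)}^2\le1/T .$$
The average of $\|u\circ g\|^2_{L^2(\pi)}$ over $g\in\Gamma$ equals $\|u\|_{L^2(\mu)}^2$. Hence some $w=u\circ g$ has $\|w\|_{L^2(\pi_i)}^2\le2/T$ for $i=1,2$. The function $f=B_0w$ has norm at most $B$ and is invariant under $g^{-1}Gg\in\mathcal G$.

By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_f)=\frac{B_0^2T\|w\|_{L^2(\pi_1)}^2}{2\sigma^2}\le\frac14 .$$
Pinsker's inequality bounds the total variation distance by $3/8$. Markov's inequality gives $\mathbb P_0(w(\hat x_T)>4/\sqrt T)\le1/8$. So with $\mathbb P_f$-probability at least $1/2$, the regret is at least $B_0(\sqrt V-4/\sqrt T)$. Regret is nonnegative, and letting $V\uparrow V_T(\mathcal G)$ proves Theorem 2.

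For the corollary, let $\mu$ again be the measure used by Algorithm 1, and put $\bar v=\int v_T(G,x)\,d\mu$. Apply the lower bound with $\Gamma$ replaced by $G$ and $\mathcal G=\{G\}$. Together with Proposition 1, it gives
$$\sqrt{\bar v}\le2\Big(\frac{2\mathcal R_T(\{G\})}{B_0}+\frac4{\sqrt T}\Big).$$
The set $E=\{x:v_T(G,x)>\bar v/\theta\}$ has measure at most $\theta$, and Theorem 1 gives the stated bound outside $E$.

Finally, if $g\in\Gamma$ normalises $G$, then $U_g$ preserves $\mathcal H_G$ and both norms in the definition of $v_T$. So $v_T(G,gx)=v_T(G,x)$. If the normaliser is transitive, then $v_T(G,\cdot)\equiv\bar v$ and $E$ is empty. $\blacksquare$

### A.4 Proof of Theorem 3: upper bound for Matérn kernels

**Volumes.** A ball of radius $h$ centred in $\mathcal X$ has measure at most $Ch^d$, and at least $ch^d$ if $h\le1$. Take a maximal $h$-separated subset of $A$. The balls of radius $h/3$ around its points are disjoint, and for $h'\ge h$ the balls of radius $2h'$ cover $A^{h'}$. Hence
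$$\mu(A^{h'})\le C(h'/h)^d\mu(A^h)\qquad(h\le1,\ h'\ge h).\tag{3}$$

Put $\Phi_A(N)=N\mu(A^{h_N})$. Since $1-d/(2s)=\nu/s$, inequality (3) gives $\Phi_A(N')\ge c(N'/N)^{\nu/s}\Phi_A(N)$ for $N'\ge N\ge1$. Comparing with the levels $N_\epsilon(A)$ and $N_\epsilon(A)/2$, we obtain
$$\begin{aligned}\Phi_A(N)&\ge c\,(N/N_\epsilon(A))^{\nu/s}&&\text{if }N\ge N_\epsilon(A),\\ \Phi_A(N)&\le C\,(N/N_\epsilon(A))^{\nu/s}&&\text{if }1\le N\le N_\epsilon(A)/2.\end{aligned}\tag{4}$$

**Good cells.** Fix a level $N$ and write $h=h_N$. For a cell $D$ of the chart $\psi_i$, let $b_D$ be the uniform distance on $D$ from $f\circ\psi_i$ to the polynomials of degree less than $s$. The Bramble–Hilbert lemma [27], the Sobolev embedding and scaling give
$$b_D\le Ch^\nu|f\circ\psi_i|_{H^s(D)} .$$
Here $|\cdot|_{H^s(D)}$ is the top-order seminorm, in Slobodeckij form when $s$ is fractional. Its square is superadditive over the cells of a chart. Therefore
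$$\sum_Db_D^2\le CB^2h^{2\nu}=\frac{C\epsilon^2}{Nh^d}.\tag{5}$$

Let $\Lambda$ be the Lebesgue constant of the nodes. Call a cell *good* if it meets $A$ and $b_D\le\epsilon/(16(1+\Lambda))$. By (5), at most $C/(Nh^d)$ cells fail the second condition. At least $c\mu(A^h)/h^d=c\Phi_A(N)/(Nh^d)$ cells meet $A$, because the $h$-neighbourhoods of these cells cover $A^h$. There are at most $Ch^{-d}$ cells in total.

By (4), there is therefore a constant $C_1$ such that a random cell is good with probability at least $4/N$ whenever $N\ge C_1N_\epsilon(A)$.

**One trial.** Choose $C_0$ so that, with probability at least $1/2$, all node averages in a given cell have error at most $\epsilon/(16\Lambda)$. In a good cell the interpolant then has uniform error at most $(1+\Lambda)b_D+\epsilon/16\le\epsilon/8$. The proposal from that cell has value at least $\min_Af-\epsilon/2$. For $N\ge C_1N_\epsilon(A)$, some proposal has this property with probability at least $1-(1-2/N)^N\ge3/4$.

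Median elimination uses at most $CN\sigma^2/\epsilon^2$ queries. With probability at least $3/4$, it returns a proposal within $\epsilon/4$ of the best [21]. That result is stated for bounded rewards, but boundedness enters only through Hoeffding's inequality, so it holds for sub-Gaussian noise. Hence each trial gives a finalist of value at least $\min_Af-3\epsilon/4$ with probability at least $1/2$.

**All trials.** Let $N_1$ be the first level run with $N_1\ge C_1N_\epsilon(A)$. Some trial at this level succeeds with probability at least $1-2^{-R}\ge1-\delta/2$.

A score at level $N$ has error above $\epsilon/8$ with probability at most $\delta/(4RN)$. Summing over trials and levels, all scores are accurate to $\epsilon/8$ with probability at least $1-\delta/2$. On both events, every report made after level $N_1$ has value at least $\min_Af-\epsilon$.

Since $N\ge R$, we have $\log(8RN/\delta)\le CN$, so level $N$ costs at most $CRN\sigma^2/\epsilon^2$ queries. Summing over $N\le N_1\le C(N_\epsilon(A)+R)$ completes the proof. $\blacksquare$

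### A.5 Proof of Theorem 4: lower bounds for Matérn kernels

#### A.5.1 Functions peaked on a given set

Let $0<h\le1$. Suppose that a smooth function $u$ on $\mathcal X$ has chart derivatives of each order $j\le\lceil s\rceil$ bounded by $Ch^{-j}$. Then $\|u\circ\psi_i\|_{H^j}^2\le Ch^{-2j}\mu(\operatorname{supp}u)$. The interpolation inequality between $L^2$ and $H^{\lceil s\rceil}$ gives
$$\|u\|^2\le Ch^{-2s}\mu(\operatorname{supp}u).\tag{6}$$

Let $b(x)=\exp(1-1/(1-|x|^2))$ for $|x|<1$, and $b(x)=0$ otherwise. For a nonempty compact set $A$, define
$$\chi_{A,h}(x)=\frac{\int_{A^h}b((x-y)/h)\,d\mu(y)}{\int_{\mathcal X}b((x-y)/h)\,d\mu(y)} .$$
This function takes values in $[0,1]$, equals $1$ on $A$ and vanishes outside $A^{2h}$. It is invariant under every $g\in\Gamma$ that preserves $A$. The denominator is at least $ch^d$, and both integrals have $j$th chart derivatives bounded by $Ch^{d-j}$. So (6) and (3) give $\|\chi_{A,h}\|^2\le Ch^{-2s}\mu(A^h)$.

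Suppose that $N_\epsilon(A)\ge N$. Put $N'=N/C_2$, $h=h_{N'}$ and $f_A=2\epsilon\chi_{A,h}$. Then $\|f_A\|^2\le CB^2\Phi_A(N')$. By (4) and (3), if $C_2$ is a large enough constant and $N\ge C_2$, then
$$\|f_A\|\le B,\qquad\mu(A^{4h})\le C/N.\tag{7}$$

#### A.5.2 Distinguishing between instances

The following is an averaged form of the change-of-measure argument in [13, 14].

**Lemma 3.** *Let $(f_\omega)$ be a measurable family indexed by a space with a finite measure $\lambda$. Suppose that $0\le f_\omega\le\max f_\omega=2\epsilon$, and that $\lambda\{\omega:f_\omega(x)>0\}\le\pi$ for every $x$. Then every learner with budget $T$ satisfies*
$$\lambda\{\omega:\text{the learner solves }f_\omega\}\le2\pi+\frac{12\pi T\epsilon^2}{\sigma^2\log(1/\delta)} .$$

*Proof.* Let $H_\omega=\{f_\omega(\hat x_T)=0\}$. By Fubini's theorem and the chain rule,
$$\int\mathbb P_0(H_\omega^c)\,d\lambda\le\pi,\qquad\int\mathrm{KL}(\mathbb P_0\|\mathbb P_{f_\omega})\,d\lambda\le\frac{2\pi T\epsilon^2}{\sigma^2}.$$
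The indices with $\mathbb P_0(H_\omega)<1/2$ have measure at most $2\pi$. For any other solved index, $\mathbb P_{f_\omega}(H_\omega)\le\delta$. Data processing then gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{f_\omega})\ge\tfrac12\log\tfrac1\delta-\log2\ge\tfrac16\log\tfrac1\delta .$$
Markov's inequality finishes the proof. $\square$

For (a), take $f_z=f_{Gz}$ and let $\lambda$ be the restriction of $\mu$ to $\{z:N_\epsilon(Gz)\ge N\}$. Fix $x$, and suppose that $f_z(x)>0$ and $f_{z_0}(x)>0$. Both orbits pass within $2h$ of $x$. Since $G$ acts by isometries, $z\in(Gz_0)^{4h}$. By (7), Lemma 3 applies with $\pi=C/N$, which proves (a).

For (b), let $A=Gz$ and use the functions $f_{gA}$, with $\lambda$ the Haar measure on $\Gamma$. Each is invariant under $gGg^{-1}$ and is maximised at $gz$. By transitivity, $g^{-1}x$ has law $\mu$. So Lemma 3 applies with $\pi=\mu(A^{2h})\le C/N$. Its left side equals $1$, which gives the claim once $N$ exceeds a constant. $\blacksquare$

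### A.6 Proof of Theorem 5: the price of a fixed budget

#### A.6.1 Upper bounds

Fix a budget $T'\ge\bar p^{\,4s}$ and a power of two $M$. Let $f\in\mathcal F_p$ with $M\le p<2M$ and $p\le\bar p$. Let $A$ be the orbit of a maximiser in $Z$. Its $p$ points are at least $2/\bar p$ apart.

Put $\epsilon=C_3\rho(T',M)$ and $N=\kappa T'\epsilon^2$, so that $h_N=(\kappa T')^{-1/(2s)}$. We choose $\kappa$ small, then $C_3$ large, and then require $\bar p$ to be large. This ensures that $\epsilon\le1$, $N\ge1$, $h_N<1/\bar p$ and
$$\Phi_A(N)\ge cNph_N^d\ge cC_3^2\kappa^{\nu/s}\ge1 .$$
By (4), $N_\epsilon(A)\le CN$. With $\delta=1/8$, the number of queries required in Theorem 3 is at most $CN/\epsilon^2=C\kappa T'\le T'$. Taking $T'=T$ proves (a).

For (b), let $J_0=\lfloor\log_2\bar p\rfloor+1$ and $T'=\lfloor T/(2J_0)\rfloor\ge\bar p^{\,4s}$. Run this procedure for each of the $J_0$ powers of two $M\le\bar p$. Then query each output $T'$ times and report the one with the highest mean. With probability at least $7/8$, this selection loses at most $C\sqrt{\log(2J_0)/T'}$. That is at most $C\rho(T',\bar p)$, because $\rho(T',\bar p)^2=T'^{\,d/(2s)}/(\bar pT')\ge\bar p/T'$. This proves (b).

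#### A.6.2 Lower bound

We first find a group size to which the learner devotes only an $O(1/\log\bar p)$ share of its budget. We then average over many groups of that size, so that evidence collected elsewhere rarely singles out a given point.

**Instances.** Let $J=\lfloor\log_2\bar p\rfloor-1$. For a small constant $\kappa\le1$, put $h=(\kappa J/T)^{1/(2s)}$, so that $h<\bar p^{-2}$. For an integer $j\in[J/2,J]$, put
$$M=2^j,\qquad\Delta=\Delta_j=c_0h^\nu M^{-1/2}.$$
Let $\Pi$ be the set of primes in $(M,2M]$. Chebyshev's estimate gives $|\Pi|\ge cM/\log M$. For $p\in\Pi$ and $z\in Z$, define
$$f_{p,z}(x)=\Delta\sum_{w\in C_pz}b\big((x-w)/h\big).$$

For fixed $z$, the orbits $C_pz$ for different primes share only the point $z$. Distinct points of their union are at least $\sin(\pi/\bar p^2)>2h$ apart, so their bumps have disjoint supports. By (6), $f_{p,z}\in\mathcal F_p$ if $c_0$ is a small constant. If $f_{p,z}(\hat x_T)=0$, the regret is $\Delta\ge c\kappa^{\nu/(2s)}\rho(T/\log\bar p,p)$.

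Let $\mu_Z$ be normalised volume on $Z$. Let $\mathbb P$ be the joint law in which $p$ is uniform on $\Pi$, $z$ is drawn independently from $\mu_Z$, and the objective is $f_{p,z}$. It suffices to find $j$ with $\mathbb P(f_{p,z}(\hat x_T)>0)\le1/2$. Below, constants do not depend on $\kappa$, and $o(1)$ refers to $\bar p\to\infty$, uniformly in $T$ and the learner.

**Choice of $j$.** Let $T(z)$ be the number of queries within distance $h$ of $z$. It does not depend on $j$, and $\int T(z)\,d\mu_Z\le CTh^d$. The numbers $\Delta_j^{-2}$ form a geometric sequence of ratio $2$, so
$$\sum_j\Delta_j^{-2}\min\{\Delta_j^2T(z),1\}^2\le4T(z).$$
Hence some $j$, which we now fix, satisfies
$$\int\mathbb E_0\big[\min\{\Delta^2T(z),1\}^2\big]\,d\mu_Z(z)\le\frac{C\Delta^2Th^d}J\le\frac{C\kappa}M.\tag{8}$$

**Likelihood ratios.** Realise the observations as the unit increments of $dY_t=f(x_t)\,dt+d\mathcal B_t$, where $\mathcal B$ is a Brownian motion and $x_t=x_{\lceil t\rceil}$. Use the filtration generated by $Y$ and the learner's internal randomness. For $w\in Z$ put
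$$S_t(w)=\Delta\int_0^tb\big((x_{t'}-w)/h\big)\,dY_{t'},\qquad\ell_t(w)=\exp\big(S_t(w)-\tfrac12\langle S(w)\rangle_t\big).$$
By Girsanov's theorem and the disjointness of the bumps, the likelihood ratio of $\mathbb P_{f_{p,z}}$ to $\mathbb P_0$ is
$$L_t^{p,z}=\ell_t(z)\,W_t^{p,z},\qquad W_t^{p,z}=\prod_{w\in C_pz\setminus\{z\}}\ell_t(w).$$
Let $\bar W_t(z)$ be the average of $\min\{W_t^{p,z},\sqrt M\}$ over $p\in\Pi$. Let $\tau(z)$ be the first time in $[0,T]$ at which $S_t(z)=1$ or $\bar W_t(z)=6$, and let $\tau(z)=\infty$ if there is none. All these processes are continuous.

We claim that
$$M\int\mathbb P_0(\tau(z)\le T)\,d\mu_Z(z)\le C\kappa+o(1).\tag{9}$$

First, $\langle S(z)\rangle_T\le\Delta^2T(z)$. Stop $S(z)$ when its quadratic variation reaches $1$, and apply the Burkholder–Davis–Gundy inequality to the fourth moment. This gives
$$\mathbb P_0\Big(\sup_{t\le T}S_t(z)\ge1\Big)\le\mathbb P_0\big(\Delta^2T(z)\ge1\big)+C\,\mathbb E_0\big[\min\{\Delta^2T(z),1\}^2\big].$$
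Both terms are controlled by (8).

Second, under $\mathbb P_0$ the martingales $W^{p,z}$, $p\in\Pi$, have zero pairwise covariation, since they involve disjoint bumps. Hence
$$\prod_{p\in\Pi}\Big(1+\frac{W_t^{p,z}-1}{\sqrt M}\Big)$$
is a nonnegative local martingale that starts at $1$. Write $y=\min\{W_t^{p,z}/\sqrt M,1\}$. For $M\ge4$, the corresponding factor is at least
$$(1-M^{-1/2})(1+y)\ge\exp(y/2-2M^{-1/2}).$$
So the product is at least $\exp(|\Pi|/\sqrt M)$ when $\bar W_t(z)=6$. By Ville's inequality, this happens at some time with probability at most $\exp(-|\Pi|/\sqrt M)=o(1/M)$. This proves (9).

**Change of measure.** Let $\zeta$ be the minimum of the times $\tau(w)$, $w\in C_pz$, and the first time at which $L^{p,z}$ equals $\sqrt M$. For each $w\in Z$, let $\vartheta(w)\le T$ be a stopping time and let $H(w)$ be an event determined by that time. Suppose that both depend measurably on $w$ and do not depend on $p$. Then
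$$\mathbb P\big(\text{some }w\in C_pz\text{ satisfies }H(w)\text{ and }\vartheta(w)\le\zeta\big)\le12eM\int\mathbb P_0(H(w))\,d\mu_Z(w).\tag{10}$$

To prove this, note that $f_{p,z}$ and $\zeta$ depend on $z$ only through its orbit. The orbit has at most $2M$ points, and $\mu_Z$ is invariant under $C_p$. So the left side of (10) is at most
$$2M\int\frac1{|\Pi|}\sum_{p\in\Pi}\mathbb E_0\Big[L^{p,z}_{\vartheta(z)}\,\mathbf 1\{H(z),\ \vartheta(z)\le\zeta\}\Big]\,d\mu_Z(z).$$
At any time $t\le\zeta\wedge T$ we have $t\le\tau(z)$, $\ell_t(z)\le e$ and $L_t^{p,z}\le\sqrt M$. Hence $L_t^{p,z}\le e\min\{W_t^{p,z},\sqrt M\}$. The integrand is therefore at most
$$e\,\mathbb E_0\big[\bar W_{\vartheta(z)}(z)\,\mathbf 1\{H(z),\ \vartheta(z)\le\tau(z)\}\big]\le6e\,\mathbb P_0(H(z)),$$
which proves (10).

**Conclusion.** If $f_{p,z}(\hat x_T)>0$, then one of three events occurs.

1. *$\zeta=\tau(w)\le T$ for some $w\in C_pz$.* Apply (10) with $\vartheta(w)=\tau(w)\wedge T$ and $H(w)=\{\tau(w)\le T\}$. By (9), the probability is at most $C\kappa+o(1)$.

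2. *$\zeta>T$ and $\hat x_T$ is within $h$ of $C_pz$.* Apply (10) with $\vartheta(w)=T$ and $H(w)=\{|\hat x_T-w|\le h\}$. The probability is at most $CMh^d=o(1)$.

3. *$L^{p,z}_{\zeta\wedge T}=\sqrt M$.* Apply (10) with $\vartheta(w)=t$ and $H(w)=\{|x_t-w|\le h\}$, and integrate over $t$. For $I=\int_0^{\zeta\wedge T}f_{p,z}(x_t)^2\,dt$, this gives $\mathbb EI\le C\Delta^2TMh^d\le C\kappa J$. Under $\mathbb P$,
$$\log L_{\zeta\wedge T}^{p,z}=\int_0^{\zeta\wedge T}f_{p,z}(x_t)\,d\mathcal B_t+\frac I2 .$$
By the Itô isometry, its expected absolute value is at most $\sqrt{\mathbb EI}+\mathbb EI/2\le1+C\kappa J$. Since $\log\sqrt M\ge cJ$, Markov's inequality bounds the probability by $C\kappa+o(1)$.

The three probabilities sum to at most $1/2$ when $\kappa$ is a small constant and $\bar p$ is large. This proves (c). $\blacksquare$
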